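\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{eg}{Example}
\newtheorem*{rmk}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{\bf A Short Proof of the Fan--Tarraf Obstruction\\ to Output Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit output prediction for linear systems with finite input alphabets and quantized outputs. Suppose that the quantizer is scalar and right-continuous with finitely many thresholds, and that the zero input is allowed. Fan and Tarraf showed that weak and asymptotic output observability both fail if an eigenvector with real eigenvalue greater than one has its output at the first positive threshold and can be cancelled by an admissible input one step later. We give a short, direct proof that needs no auxiliary lemmas. It improves their lower bound on the observation gain by a factor of at least two, and an example attains the new bound. We also give short derivations of their five other theorems.
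\end{abstract}

\section{Introduction}

We consider a discrete-time linear plant that receives inputs from a finite set and is measured through a quantizer with finitely many values. Such plants are systems over finite alphabets in the sense of \cite{TMD}. The information that a quantized record carries about the state was studied in \cite{Del}. Since a finite record cannot identify every initial state, Fan and Tarraf \cite{FT14,FT} asked instead whether an observer can predict the next output. In \cite{FT} they defined three notions of \emph{output observability} and proved six theorems about them.

The hardest of these, which we regard as the main theorem, is Theorem 6 of \cite{FT} together with its Corollary 1. It concerns a plant with matrices $A,B,C,D$ that admits the zero input and has a scalar right-continuous quantizer with first positive threshold $\beta$. If a state $x^*$ and an admissible input $u^*$ satisfy
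\[
Ax^*=\lambda x^* \text{ with } \lambda>1,\qquad Cx^*=\beta,\qquad A^2x^*+Bu^*=0,
\]
then the plant is not output observable even in the weakest of the three senses.

The proof in \cite{FT}, the only one we know of, passes through a criterion on infinite binary trees and seven lemmas. It builds doubly indexed families of initial states, inputs and outputs, and verifies their properties by induction for a period that satisfies five inequalities.

Our proof lets the observer set the timing. When the plant is at rest, an observer with finite gain must eventually predict the resting output. We wait for this to happen, and only then let a small displacement of the initial state reach the threshold. The observer errs, one input returns the plant to rest, and we repeat. Since we may wait as long as we like, right-continuity alone protects the earlier errors. The tree, the indexed families, the period and its inequalities are no longer needed.

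The ingredients have precedents. The excursion along $x^*$ that is cancelled by $u^*$, and the superposition of such excursions, are taken from \cite{FT}. Waiting for a learner to settle before contradicting it is Gold's argument in inductive inference \cite{Gold}; see also the locking sequences of \cite{BB}. Adding perturbations so small that earlier stages survive is the classical gliding hump method, discussed in \cite{Sokal}. The contributions of this note are the following:
\begin{enumerate}
\item We prove the main theorem and its corollary directly, under the original hypotheses (Theorem \ref{thm:main}).
\item We obtain a larger lower bound on the observation gain, and show that it is exact for Example 5 of \cite{FT}.
\item We derive the other five theorems of \cite{FT} in at most a paragraph each.
\end{enumerate}

\emph{Organization:} Sections \ref{sec:sys} and \ref{sec:obs} recall the setting. Section \ref{sec:fm} treats finite memory output observability. Section \ref{sec:weak} contains the main theorem, whose proof uses only the definitions and can be read first. Section \ref{sec:eg} gives the example and Section \ref{sec:end} concludes. Theorems are numbered as in \cite{FT}.

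\emph{Notation:} We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb Z_+=\{1,2,\dots\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, and $d(\cdot,\cdot)$ for the distance between sets. The infimum of the empty set is $\infty$.

\section{Systems of Interest}
\label{sec:sys}

Fix finite sets $\mathcal U\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^p$, real matrices $A,B,C,D$, and a quantizer $Q:\mathbb R^p\to\mathcal Y$. The plant is
\begin{equation}
\label{eq:plant}
x_{t+1}=Ax_t+Bu_t,\qquad \tilde y_t=Cx_t+Du_t,\qquad y_t=Q(\tilde y_t),
\end{equation}
with $t\in\mathbb N$, $x_t\in\mathbb R^n$ and $u_t\in\mathcal U$. A \emph{run} is a solution of \eqref{eq:plant}, with $x_0$ arbitrary unless stated otherwise. We identify the plant with the set $P\subset\mathcal U^{\mathbb N}\times\mathcal Y^{\mathbb N}$ of input-output pairs of its runs.

Let $\mathcal B$ be the set of discontinuities of $Q$. Since $\mathcal Y$ is finite, $Q$ is constant near each point outside $\mathcal B$. We call $Q$ a \emph{right-continuous step quantizer} if $p=1$, $\mathcal B$ is finite and $Q$ is right-continuous. This covers the quantizers of \cite[Eq.~(4)]{FT}. For such a $Q$ and every $z\in\mathbb R$, there is an $\epsilon>0$ such that $Q$ is constant on $[z,z+\epsilon)$.

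\section{Output Observability}
\label{sec:obs}

An \emph{observer} is a system
\[
q_{t+1}=f(q_t,u_t,y_t),\qquad \hat y_t=g(q_t,u_t)\in\mathcal Y,
\]
with an arbitrary state set and a fixed initial state. Call two runs \emph{indistinguishable at time $N$} if they share $u_0,\dots,u_N$ and $y_0,\dots,y_{N-1}$. An observer makes the same prediction $\hat y_N$ on two such runs.

\begin{mydef}[\cite{FT}]
A number $\gamma\ge0$ is an \emph{observation gain bound} for an observer if every run satisfies
\begin{equation}
\label{eq:gain}
\sup_{T\ge0}\ \sum_{t=0}^{T}\big(\|y_t-\hat y_t\|-\gamma\|u_t\|\big)<\infty .
\end{equation}
The \emph{$\mathcal O$-gain} $\gamma^*$ is the infimum of these bounds over all observers. The plant is
\begin{itemize}
\item \emph{finite memory output observable} if, for some observer and some $T\in\mathbb Z_+$, every run has $\hat y_t=y_t$ for all $t\ge T$;
\item \emph{weakly output observable} if some observer has observation gain bound $0$;
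\item \emph{asymptotically output observable} if $\gamma^*=0$.
\end{itemize}
\end{mydef}

Each property implies the next. The supremum in \eqref{eq:gain} may depend on the run, so refuting a gain bound requires a single run on which the sums are unbounded.

\section{Finite Memory Output Observability}
\label{sec:fm}

Let $\mathcal A$ be the set of forced response values, that is, of all values of $\tilde y_t$, $t\in\mathbb N$, obtainable from $x_0=0$.

\subsection{Main Results}

The first two conditions are sufficient for finite memory output observability.

\begin{theorem}
\label{thm:nil}
The plant \eqref{eq:plant} is finite memory output observable whenever $CA^l=0$ for some $l\in\mathbb Z_+$.
\end{theorem}

\begin{theorem}
\label{thm:gap}
Let $x_0$ range over a bounded set. Suppose that $d(\mathcal A,\mathcal B)>0$, and that $C$ annihilates every generalized eigenvector of $A$ whose eigenvalue has modulus at least $1$. Then \eqref{eq:plant} is finite memory output observable.
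\end{theorem}

The next two rule it out.

\begin{theorem}
\label{thm:hit}
Suppose that $0\in\mathcal U$, $0\notin\mathcal B$, $\mathcal A\cap\mathcal B\ne\varnothing$, and $CA^l$ has rank $p$ for every $l\in\mathbb Z_+$. Then \eqref{eq:plant} is not finite memory output observable.
\end{theorem}

\begin{theorem}
\label{thm:escape}
Suppose that $0\in\mathcal U$, $0\notin\mathcal B$, and $Q^{-1}(Q(0))$ is bounded. If $Av=\lambda v$ for some $v\in\mathbb C^n$ with $Cv\ne0$ and $|\lambda|>1$, then \eqref{eq:plant} is not finite memory output observable.
\end{theorem}

\begin{rmk}
In \cite{FT}, Theorem \ref{thm:hit} also assumes that $A$ is Schur-stable. We do not need this.
\end{rmk}

\subsection{Derivation of Main Results}

For sufficiency we use the finite state observer of \cite{FT}. It stores the last $T$ inputs and, for $t\ge T$, predicts
\[
\hat y_t=Q(\alpha_t),\qquad \alpha_t=Du_t+\sum_{j=0}^{T-1}CA^jBu_{t-1-j}.
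\]
By time invariance $\alpha_t\in\mathcal A$, and solving \eqref{eq:plant} gives
\begin{equation}
\label{eq:tail}
\tilde y_t-\alpha_t=CA^tx_0+\sum_{j=T}^{t-1}CA^jBu_{t-1-j},\qquad t\ge T.
\end{equation}

\begin{proof} (Theorem \ref{thm:nil})
For $T=l$, the right side of \eqref{eq:tail} vanishes.
\end{proof}

\begin{proof} (Theorem \ref{thm:gap})
Let $v$ be a generalized eigenvector with eigenvalue $\lambda$. If $|\lambda|<1$, then $A^jv$ decays exponentially. Otherwise $CA^jv=0$, because $A^jv$ stays in the same generalized eigenspace. These vectors span $\mathbb C^n$, so $\sum_j\|CA^j\|<\infty$. Let $b$ bound all $\|x_0\|$ and all $\|Bu\|$, $u\in\mathcal U$. The norm of \eqref{eq:tail} is at most $b\sum_{j\ge T}\|CA^j\|$, which is less than $d(\mathcal A,\mathcal B)$ for large $T$. The segment from $\alpha_t$ to $\tilde y_t$ then avoids $\mathcal B$. On this segment $Q$ is locally constant, hence constant, so $\hat y_t=y_t$.
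\end{proof}

For the other two theorems it suffices, as in \cite{FT}, to find for each $T\in\mathbb Z_+$ two runs that are indistinguishable at some time $N\ge T$ and have different outputs $y_N$. Every observer errs at time $N$ on one of them.

\begin{proof} (Theorem \ref{thm:hit})
Take an input whose forced response meets $\mathcal B$, and prefix it with $T$ zeros. The new forced response first meets $\mathcal B$ at a time $N\ge T$, say at the point $z$. Under this input, all sufficiently small $x_0$ give the same $y_0,\dots,y_{N-1}$. Since $CA^N$ is onto, the corresponding values $\tilde y_N=z+CA^Nx_0$ fill a neighborhood of $z$, on which $Q$ is not constant.
\end{proof}

\begin{proof} (Theorem \ref{thm:escape})
The sequence $CA^tv=\lambda^tCv$ is unbounded, and hence so is $CA^tw$ for $w$ the real or the imaginary part of $v$. Apply the zero input from $x_0=\epsilon w$, with $\epsilon>0$ so small that $y_t=Q(0)$ for $t<T$. Since $Q^{-1}(Q(0))$ is bounded, there is a first time $N\ge T$ with $y_N\ne Q(0)$. This run and the zero run are the required pair.
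\end{proof}

\section{Weak and Asymptotic Output Observability}
\label{sec:weak}

\subsection{Main Results}

We first restate the tree criterion of \cite{FT}, for completeness only. It parallels the mistake trees of online learning \cite{Lit,BHMVY}.

\begin{mydef}
An \emph{unobservable family} for $P$ assigns a finite input-output segment, starting at time $0$, to each vertex of the infinite rooted binary tree other than the root, so that:
\begin{enumerate}
\item[(i)] sibling segments have equal length and differ exactly in their last output;
\item[(ii)] each segment is a proper prefix of those of its children;
\item[(iii)] the limit of the segments along each infinite branch lies in $P$.
\end{enumerate}
\end{mydef}

\begin{theorem}
\label{thm:tree}
A system $P\subset\mathcal U^{\mathbb N}\times\mathcal Y^{\mathbb N}$, linear or not, that has an unobservable family is not weakly output observable.
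\end{theorem}

We now state the main theorem. It contains both Theorem 6 and Corollary 1 of \cite{FT}.

\begin{theorem}
\label{thm:main}
In \eqref{eq:plant}, let $0\in\mathcal U$, and let $Q$ be a right-continuous step quantizer with smallest positive discontinuity $\beta$. Suppose that there are $\lambda>1$, $x^*\in\mathbb R^n$ and $u^*\in\mathcal U$ with
\[
Ax^*=\lambda x^*,\qquad Cx^*=\beta,\qquad A^2x^*+Bu^*=0 .
\]
Then, with $\delta=|Q(\beta)-Q(0)|$,
\begin{equation}
\label{eq:bound}
\gamma^*\ \ge\ \frac{\delta}{\|u^*\|}\ >\ 0 .
\end{equation}
In particular, the plant is neither weakly nor asymptotically output observable.
\end{theorem}

Here $\delta>0$ because $Q$ is constant on $[0,\beta)$ and jumps at $\beta$, and $u^*\ne0$ because $Bu^*=-\lambda^2x^*\neq0$. Intuitively, \eqref{eq:bound} says that the plant can force an error of size $\delta$ for each use of $u^*$.

\subsection{Derivation of Main Results}

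\begin{proof} (Theorem \ref{thm:tree})
By (i), a given observer mispredicts the last output of at least one of any two siblings. Descend from the root, always moving to such a child. By (ii) and (iii), this yields an element of $P$ with infinitely many errors. As $\mathcal Y$ is finite, \eqref{eq:gain} fails for $\gamma=0$.
\end{proof}

\begin{proof} (Theorem \ref{thm:main})
Fix an observer with observation gain bound $\gamma$. For a set of times $K\subset\mathbb N$, define $R(K)$ by
\begin{equation}
\label{eq:run}
x_t=\sum_{N\in K,\ N\ge t-1}\lambda^{t-N}x^*,
\qquad
u_t=\begin{cases}u^*&\text{if } t-1\in K,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
This is a run: the series converges, $A$ multiplies each term by $\lambda$, and the term $N=t-1$, if present, becomes $\lambda^2x^*$ and is cancelled by $Bu_t$.

\emph{Choosing the times.} Put $K_0=\varnothing$ and $N_0=0$. For $k=1,2,\dots$, let $K_k=K_{k-1}\cup\{N_k\}$, where $N_k\ge N_{k-1}+2$ is so large that
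\begin{enumerate}
\item[(a)] on $R(K_{k-1})$, the observer predicts $Q(0)$ at time $N_k$;
\item[(b)] adding any set of times $\ge N_k$ to $K_{k-1}$ changes neither $u_t$ nor $y_t$ for $t\le N_{k-1}+1$.
\end{enumerate}
Both hold for all large $N_k$. For (a), the run $R(K_{k-1})$ has $u_t=0$ and $y_t=Q(0)$ for $t\ge N_{k-1}+2$. Its errors are therefore summable by \eqref{eq:gain}, and so eventually zero, as $\mathcal Y$ is finite. For (b), at each of the finitely many times $t$ concerned, the addition leaves $u_t$ alone and raises $\tilde y_t$ by an amount between $0$ and $\beta\sum_{N\ge N_k}\lambda^{t-N}$. This tends to $0$ as $N_k\to\infty$, and $Q$ is constant on some interval $[\tilde y_t,\tilde y_t+\epsilon)$.

\emph{Each time gives an error.} For $N_{k-1}+2\le t\le N_k$, the run $R(K_k)$ has $u_t=0$ and $\tilde y_t=\lambda^{t-N_k}\beta$. Its output in this range is thus $Q(0)$ before $N_k$ and $Q(\beta)$ at $N_k$. Together with (b), this shows that $R(K_k)$ and $R(K_{k-1})$ are indistinguishable at time $N_k$. By (a), the observer errs by $\delta$ at time $N_k$ on $R(K_k)$.

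\emph{The errors persist.} Let $K=\{N_1,N_2,\dots\}$. By (b) at step $k+1$, the runs $R(K)$ and $R(K_k)$ have the same inputs and outputs through time $N_k+1$. So on $R(K)$ the observer errs by $\delta$ at every $N_k$, $k\geq1$, and
\[
\sum_{t=0}^{N_k+1}\big(|y_t-\hat y_t|-\gamma\|u_t\|\big)\ \ge\ k\big(\delta-\gamma\|u^*\|\big).
\]
By \eqref{eq:gain}, the left side is bounded above as $k\to\infty$. Hence $\gamma\ge\delta/\|u^*\|$.
\end{proof}

\begin{rmk}
The argument in \cite{FT} gives $\gamma^*\ge\delta_0/(2\|u^*\|)$, where $\delta_0\le\delta$ is the least distance between distinct points of $\mathcal Y$. Its runs are those of \eqref{eq:run} in which $K$ consists of multiples of a fixed period. It therefore produces evenly spaced errors, whereas ours may be sparse. The spacing plays no role in the theorem, because \eqref{eq:gain} compares the errors with the input spent, and waiting spends none.
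\end{rmk}

\section{Illustrative Example}
\label{sec:eg}

The bound \eqref{eq:bound} cannot be raised in general.

\begin{eg}
We take the plant of \cite[Example 5]{FT}: $A=2$, $B=C=1$, $D=0$, $\mathcal U=\{0,\pm2\}$, and $Q$ the indicator function of $[1/2,\infty)$. Theorem \ref{thm:main} applies with $x^*=1/2$ and $u^*=-2$, and gives $\gamma^*\ge1/2$.

Now let a two-state observer predict $\hat y_t=1$ exactly when $t\ge1$, $y_{t-1}=1$ and $u_{t-1}\ne-2$. Such a prediction is always right, since then $x_t\ge2x_{t-1}\ge1$. An error at time $s$ therefore means that $y_s=1$. After it, the output remains $1$ and is predicted correctly until the input $-2$ is applied. So for any two errors at times $s<t$, we have $u_r=-2$ for some $s\le r<t$. It follows that
\[
\sum_{t=0}^T|y_t-\hat y_t|\ \le\ 1+\frac12\sum_{t=0}^T|u_t|
\]
on every run and for every $T$. Hence $\gamma^*=1/2$. \hfill\qedsymbol
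\end{eg}

\section{Conclusions and Future Work}
\label{sec:end}

We have proved the main theorem of \cite{FT} by placing each threshold crossing after the observer has settled, and have given short derivations of the other five theorems. We have not revisited the verification algorithm of \cite{FT}. It would be interesting to determine which plants attain \eqref{eq:bound}, and to find a counterpart of that bound for vector-valued outputs.

\begin{thebibliography}{9}

\bibitem{TMD}
D.~C. Tarraf, A.~Megretski, and M.~A. Dahleh, ``A framework for robust stability of systems over finite alphabets,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~5, pp.~1133--1146, 2008.

\bibitem{Del}
D.~F. Delchamps, ``Extracting state information from a quantized output record,'' \emph{Systems \& Control Letters}, vol.~13, pp.~365--372, 1989.

\bibitem{FT14}
D.~Fan and D.~C. Tarraf, ``On finite memory observability of a class of systems over finite alphabets with linear dynamics,'' in \emph{Proceedings of the 53rd IEEE Conference on Decision and Control}, pp.~3884--3891, 2014.

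\bibitem{FT}
D.~Fan and D.~C. Tarraf, ``Output observability of systems over finite alphabets with linear internal dynamics,'' arXiv:1607.03193, 2016.

\bibitem{Gold}
E.~M. Gold, ``Language identification in the limit,'' \emph{Information and Control}, vol.~10, pp.~447--474, 1967.

\bibitem{BB}
L.~Blum and M.~Blum, ``Toward a mathematical theory of inductive inference,'' \emph{Information and Control}, vol.~28, pp.~125--155, 1975.

\bibitem{Sokal}
A.~D. Sokal, ``A really simple elementary proof of the uniform boundedness theorem,'' \emph{American Mathematical Monthly}, vol.~118, pp.~450--452, 2011. arXiv:1005.1585.

\bibitem{Lit}
N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, pp.~285--318, 1988.

\bibitem{BHMVY}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff, ``A theory of universal learning,'' arXiv:2011.04483, 2020.

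\end{thebibliography}

\end{document}
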